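# A Horizon Linear in Model Rank for Stable Model-Based Value Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based value expansion trains a critic on every state of an $H$-step imagined rollout, in the hope that the resulting distribution $\nu$ is nearly invariant under the model. We ask how nearly invariant it is, and how large $H$ must be for the critic to converge whatever the replay buffer holds. For a model $P$ of rank $d$ on any state space and $H>8d$, we prove $\nu P\le \frac{H}{H-8d}\,\nu$, with no coverage or mixing assumption. Linear critics therefore converge once $H>8d/(1-\gamma^2)$, and four times this horizon gives an error bound for arbitrary function classes. The order $d/(1-\gamma)$ is optimal. For models with $d$ latent states the threshold is $(1+o(1))\,d/(1-\gamma^2)$, whereas deterministic linear models of dimension $d$ need order $d^2/(1-\gamma)$.

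## 1 Introduction

Learned dynamics models are a common source of targets for value learning. In model-based value expansion (MVE), a replayed state is rolled forward $H$ steps and the critic is queried at the end (Feinberg et al., 2018). The discount shrinks the critic's error by $\gamma^H$. However, that error is measured on imagined states, where the critic may never have been trained.

Feinberg et al. call this *distribution mismatch* and answer it with the *TD-$k$ trick*. The critic is trained on all states of the rollout, and each of them bootstraps from the last. Their justification is that the mixture $\nu$ of rollout states approximates a fixed point of the dynamics. They do not quantify the approximation.

In total variation, $\nu$ is always within $1/H$ of its image. This does not prevent divergence, because a critic's error can be concentrated on very rare states. Convergence calls for a bound on *ratios* of probabilities. We therefore ask: *is there a horizon, determined by the size of the model and the discount alone, at which the TD-$k$ trick resolves the mismatch for every replay distribution and every critic?*

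We show that there is, and that it is linear in the rank of the model. The main step is an inequality for Markov kernels of rank $d$: of the expected visits to any set during steps $1,\dots,H$, at most a fraction $8d/H$ occur at the last step. This holds however rare the set is. Only the learned model needs low rank, and the environment is unrestricted.

Our contributions are:

- A bound on the mismatch left by the TD-$k$ trick, optimal in order for low-rank models and exact for latent-state models (Sec. 3.1).
- Guarantees for the critic at a fixed horizon, without coverage, mixing or Bellman completeness (Sec. 3.2).
- Matching divergence results, and a separation between low-rank models and deterministic linear models (Sec. 4).

## 2 Background

Fix a policy $\pi$, a discount $\gamma\in(0,1)$ and a bounded reward $r$ on a measurable space $\mathcal S$. Let $V^\pi$ be the true value function. The policy and the learned model induce a Markov kernel $P$, which acts on functions as $Pf$ and on measures as $\mu P$. Inequalities between measures hold on every measurable set. We write $\|v\|_\mu^2=\int v^2\,d\mu$ and $\mathrm{MSE}_\mu(V)=\|V-V^\pi\|_\mu^2$. For action values, take $\mathcal S$ to be the set of state-action pairs.

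### 2.1 The TD-$k$ Trick

Draw $s_0$ from the replay distribution $\beta$ and imagine $s_{t+1}\sim P(s_t,\cdot)$. Given a target critic $W$, the target for $s_t$ and the training distribution are

$$G_t(W)=\sum_{j=t}^{H-1}\gamma^{j-t}r(s_j)+\gamma^{H-t}W(s_H),\qquad \nu=\frac1H\sum_{t=0}^{H-1}\beta P^t .$$

Let $T$ be independent of the rollout and uniform on $\{0,\dots,H-1\}$, and put

$$\mathcal TW(s)=\mathbb E[G_T(W)\mid s_T=s].$$

Least-squares regression on the targets projects $\mathcal TW$ onto the critic class in $L^2(\nu)$. *Fitted iteration* repeats this step, using each result as the next target critic.

For a linear critic $\theta^\top\phi$, we assume that the features are bounded along rollouts and linearly independent in $L^2(\nu)$. The semi-gradient update

$$\theta\leftarrow\theta+\frac\alpha H\sum_{t<H}\big(G_t(\theta^\top\phi)-\theta^\top\phi(s_t)\big)\phi(s_t)$$

has mean $\theta+\alpha(y-A\theta)$, where $y$ does not depend on $\theta$ and

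$$A=\frac1H\sum_{t<H}\mathbb E\Big[\phi(s_t)\big(\phi(s_t)-\gamma^{H-t}\phi(s_H)\big)^\top\Big].$$

### 2.2 Low-Rank Models

The model has **rank at most $d$** if the functions $Pf$, for bounded measurable $f$, span at most $d$ dimensions. This holds when

$$P(s,\cdot)=\sum_{j=1}^d\psi_j(s)\,\mu_j$$

for real functions $\psi_j$ and finite signed measures $\mu_j$. A linear or low-rank MDP induces such a kernel under every policy (Jin et al., 2020; Agarwal et al., 2020). The critic's features need not be related to $\psi$.

The model has **$d$ latent states** if, in addition, each $\psi(s)$ is a probability vector and each $\mu_j$ is a probability measure. Every chain on at most $d$ states has this form.

Low rank is a much weaker condition. The kernel on the circle with density $(1+\cos(s'-s))/2\pi$ has rank three and no finite latent representation. In such a representation, two distinct states would use the same set of latent states. Their densities would then have a bounded ratio, although they vanish at different points.

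## 3 Stable Value Expansion

We want a horizon that can be chosen before seeing the buffer or the features.

**Definition 3.1 (Stabilizing Horizon).** A horizon $H$ *stabilizes* a class of models if $x^\top Ax>0$ for all $x\ne0$, for every model in the class, every $\beta$ and every $\phi$. The stabilizing horizon $H^*$ is the least integer such that every $H\ge H^*$ stabilizes the class.

Nothing is lost by asking for positive definiteness. If $x^\top Ax\le0$, then the single feature $x^\top\phi$ has a scalar $A\le0$.

Suppose a single feature has $A<0$ and the rewards are zero, so that $V^\pi=0$ is representable. The mean semi-gradient step multiplies $\theta$ by $1-\alpha A>1$. Fitted iteration multiplies it by $1-A/\|\phi\|_\nu^2>1$. Both diverge.

### 3.1 Distribution Mismatch

Throughout, let $D=8d$ for models of rank at most $d$, and $D=d$ for models with $d$ latent states.

**Theorem 3.1 (Rollout Coverage).** *For every $\beta$ and every $H\ge1$,*

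$$\beta P^H\le\frac DH\sum_{t=1}^H\beta P^t. \tag{1}$$

*Consequently, for $H>D$,*

$$\nu P\le\frac{H}{H-D}\,\nu,\qquad \beta P^H\le\frac{DH}{H-D}\,\nu,\qquad \nu P^H\le\left[\frac{\binom{2H-1}{D}}{\binom{H-1}{D}}-1\right]\nu. \tag{2}$$

*For models with $d$ latent states, all three constants in (2) are best possible for every $H>d$.*

*Proof.* See the appendix (Sec. A).

The first bound in (2) measures how close $\nu$ is to a fixed point. The second concerns the states at which TD-$k$ queries the critic. Once $H\ge2D$, every critic satisfies

$$\mathrm{MSE}_{\beta P^H}(V)\le 2D\,\mathrm{MSE}_\nu(V).$$

The third concerns the condition $\mathrm{MSE}_{\nu P^H}\le\mathrm{MSE}_\nu$, which Feinberg et al. use to show that expansion improves a critic. That condition holds up to a factor tending to $2^D-1$ as $H\to\infty$.

The proof uses the rank only once: a nonnegative matrix of rank $d$ with row sums at most one has trace at most $d$. We condition the rollout on its endpoint and build such a matrix from the conditioned path. The expectation of each of its $H$ diagonal entries is at least one eighth of the fraction of visits that occur at the last step.

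### 3.2 Critic Convergence

For a nonempty critic class $\mathcal V\subset L^2(\nu)$, define

$$\epsilon_{\rm app}=\inf_{V\in\mathcal V}\|V-V^\pi\|_\nu,\qquad \epsilon_{\rm mod}=\|\mathcal TV^\pi-V^\pi\|_\nu .$$

The second quantity is the bias caused by the model. It vanishes when the model is exact.

**Theorem 3.2 (TD-$k$ Convergence).** *For $H>D$, the operator $\mathcal T$ is $\rho$-Lipschitz on $L^2(\nu)$, where*

$$\rho^2=\frac{\gamma^2}{1-\gamma^2}\cdot\frac{D}{H-D}.$$

*If $H>D/(1-\gamma^2)$, then $\rho<1$ and the following hold.*

1. *For linear critics, $x^\top Ax\ge(1-\rho)\|x^\top\phi\|_\nu^2$. The semi-gradient method with independent rollouts converges almost surely when $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.*

2. *If $\mathcal V$ is closed and convex, fitted iteration converges at rate $\rho$ to a unique limit $V_\infty$, and*
$$\|V_\infty-V^\pi\|_\nu\le\frac{\epsilon_{\rm app}+\epsilon_{\rm mod}}{1-\rho}.$$

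3. *If $H\ge4D/(1-\gamma^2)$, then $\rho<1/2$. Let $\mathcal V$ be arbitrary, and suppose $\|V_{k+1}-\mathcal TV_k\|_\nu\le\inf_{V\in\mathcal V}\|V-\mathcal TV_k\|_\nu+\epsilon_{\rm fit}$ for all $k$. Then*
$$\|V_k-V^\pi\|_\nu\le(2\rho)^k\|V_0-V^\pi\|_\nu+\frac{\epsilon_{\rm app}+2\epsilon_{\rm mod}+\epsilon_{\rm fit}}{1-2\rho}.$$

*Proof.* See the appendix (Sec. B).

Part 3 applies to neural networks, provided each regression is solved to the stated accuracy. Its proof depends on the long targets of TD-$k$. One-step targets on the same states also contract for $H>D/(1-\gamma^2)$, by the first bound in (2). However, constant functions show that their modulus is at least $\gamma$ at every horizon, while $\rho$ tends to zero.

The implementation of Feinberg et al. places one real transition before the imagined ones. This adds a training state and leaves the bound $\rho$ unchanged (Sec. B).

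## 4 Results

We now examine whether these guarantees can be improved. All results in this section are worst-case constructions, and we report no experiments. We consider three questions:

- Is a horizon of order $d/(1-\gamma)$ necessary?
- Does it suffice for deterministic linear models of dimension $d$?
- Can the TD-$k$ trick or the rank assumption be dropped?

### 4.1 Necessary Horizon

**Theorem 4.1 (TD-$k$ Divergence).** *Let $\gamma\in[1/2,1)$, $\sigma\in(0,1]$ and $L=\lceil\sigma^{-2}(14+5\log_2(1/\sigma))\rceil$. Whenever*

$$1\le H\le\frac{d-L-3}{(1+\sigma)^6(1-\gamma^2)},$$

*there are a chain on at most $d$ states, a distribution $\beta$ and a single feature for which $A<0$.*

*Proof.* See the appendix (Sec. C).

Take $\sigma=(\log d/d)^{1/3}$ and combine this with Theorem 3.2. Uniformly in $\gamma\in[1/2,1)$,

$$\Big(1-O\big((\log d/d)^{1/3}\big)\Big)\frac{d}{1-\gamma^2}\;\le\;H^*\;\le\;\frac{D}{1-\gamma^2}+1 .$$

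As $d\to\infty$, this determines $H^*$ asymptotically for latent-state models, and within a factor $8+o(1)$ for low-rank models. Since $A<0$ is a strict inequality, a small perturbation makes the chain ergodic and gives $\beta$ full support.

### 4.2 Deterministic Linear Models

A deterministic model on a continuous space generally has infinite rank. Its closest finite-dimensional analogue is a linear system with a critic linear in the state. The required horizon is then quadratic in the dimension.

**Theorem 4.2 (Linear Model Horizon).** *Consider models $s_{t+1}=Fs_t$ on $\mathbb R^d$, where $F$ has spectral radius at most one. Let the features be linear in $s$, and let $\beta$ have bounded support.*

1. *If $H\ge3d^2/(1-\gamma^2)$, then $x^\top Ax>0$ for all $x\neq0$ in every instance.*
2. *If $\gamma\ge3/4$ and $1\le H\le\lfloor d/96\rfloor^2/(1-\gamma)$, some instance with one feature has $A<0$.*

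*Proof.* See the appendix (Sec. D). We have not optimized the constants.

Both model classes generate sequences that obey recurrences of order $d$ with roots in the closed unit disc. The linear dependence in Theorem 3.1 uses more than this recurrence, namely the nonnegativity of the low-rank kernel.

### 4.3 Role of the Assumptions

Without the TD-$k$ trick, no horizon suffices even at rank one. Let both of two states move to the second, start at the first, and take $\phi=(1,2\gamma^{-H})$. Training on $s_0$ alone gives the update coefficient $1-2<0$. This is a rescaling of the example of Tsitsiklis and Van Roy (1996).

Approximately low rank does not suffice either. Start at state $0$. Let each state $t<H$ move to $t+1$ with probability $\varepsilon$, and send all other transitions to a sink. This chain is within $\varepsilon$ of a rank-one chain in total variation. Take $\phi(t)=(2/(\gamma\varepsilon))^t$, with value zero at the sink. Then

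$$HA=\sum_{t<H}\varepsilon^t\phi(t)^2(1-2^{H-t})<0 .$$

To use our guarantee, one must therefore impose the rank through the model's architecture.

## 5 Related Work

Earlier work bears on our question in three ways: (1) choosing the expansion horizon, (2) stabilizing off-policy evaluation, and (3) bounding the last term of a sequence by earlier terms.

(1) Buckman et al. (2018) weight expansion horizons by estimated uncertainty. Janner et al. (2019) bound the effect of model error on branched rollouts. Palenicek et al. (2023) find diminishing returns from longer expansions even with an exact model, while Park and Levine (2026) report gains up to 100 steps. These works concern the accuracy and usefulness of targets. Our horizon concerns convergence and is needed even with an exact model.

(2) Off-policy multi-step methods with linear features converge when the lookahead is long enough (Carvalho et al., 2023; Lim and Lee, 2025). The horizons of Lim and Lee depend on the features and logarithmically on the smallest sampling probability. They show that the latter dependence cannot be removed in general. Their horizon can be shorter than ours when coverage is good, but it has no bound in terms of the model and discount alone.

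Emphatic methods reweight the updates (Sutton et al., 2016). Hallak et al. (2016) obtain a contraction under the weighting $\mu=\sum_t\lambda^t\beta P^t$ for $\gamma^2<\lambda<1$. This weighting satisfies $\mu P\le\mu/\lambda$ automatically, but it uses every depth. Jiang et al. (2021) add emphatic weights to windows whose states all bootstrap from the last one. Theorem 3.1 obtains such a domination from an unweighted rollout of fixed length. The passage from domination to convergence follows the standard argument of Tsitsiklis and Van Roy (1997).

(3) For sums of $d$ nongrowing exponentials, the value at the end of an interval is at most $O(d^2)$ times the average absolute value on the interval (Kós, 2008; Erdélyi, 2017). Ostrovskii (2024) gives related discrete bounds through causal filters. The order $d^2$ is optimal even for nonnegative functions, as squares of polynomials show. Theorem 3.1 lowers it to $d$ for Markov kernels. The upper bound in Theorem 4.2 applies the product construction of Halász, Kós and Denisov described by Erdélyi.

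For chains on $n$ states, Norris, Peres and Zhai (2017) prove that the hitting time $\tau$ of a state satisfies $\Pr(\tau=t)\le n/t$. Yao (2002) proves O'Cinneide's conjecture that $f(t)/t^{n-1}$ is nonincreasing for a phase-type density $f$ of order $n$. Our latent-state bound is a summed, discrete-time analogue of Yao's theorem. We know of no earlier bound of this relative form that is linear in the rank. For example, redirecting a target set to a new absorbing state raises the rank by at most one. From any start outside the set, (1) then gives

$$\Pr(\tau=t)\le\frac{8(d+1)}{t}\Pr(\tau\le t).$$

Finally, our proof uses Doob's $h$-transform. Cutting a conditioned process along level sets of the conditioning function is an idea from Cranston and McConnell (1983).

## 6 Conclusion

For a model of rank $d$, the TD-$k$ trick reduces an unbounded distribution mismatch to $O(d)$ once the horizon is a constant multiple of $d$. It guarantees convergence once the horizon is a constant multiple of $d/(1-\gamma)$. Both orders are optimal. In particular, the success of MVE at much shorter horizons must depend on properties of the particular buffer, features or dynamics.

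Our results concern a fixed policy. The best constant in (1) for low-rank models lies between $1$ and $8$ times $d$, and we have not determined it.

## A Rollout Coverage Theorem

For (1), it suffices to prove the following statement and integrate it against $\beta$.

**Claim.** *For every state $s$ and every bounded measurable $f\ge0$,*

$$H\,P^Hf(s)\le D\sum_{t=1}^HP^tf(s).$$

### A.1 Models of Rank $d$

*Proof.* By adding a constant to $f$ and letting it tend to zero, we may assume that $f$ is bounded away from zero. Define

$$u_t=P^{H-t}f\quad(0\le t\le H),\qquad h_t=\sum_{j=t}^Hu_j\quad(1\le t\le H).$$

Then $Pu_t=u_{t-1}$ and $Ph_{t+1}\le h_t$. Put

$$N=\frac{Ph_1(s)}{u_0(s)}=\frac{\sum_{t=1}^HP^tf(s)}{P^Hf(s)},\qquad K=2N.$$

We must show that $H\le8dN$.

**The conditioned rollout.** Let $X_0=s$. Given the past, draw $X_t$ from the probability measure

$$Q_t(dy)=\frac{P(X_{t-1},dy)\,u_t(y)}{u_{t-1}(X_{t-1})}.$$

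Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$, and write $U_t=u_t(X_t)$. For every bounded measurable $\varphi$,

$$\mathbb E\left[\frac{\varphi(X_t)}{U_t}\,\middle|\,\mathcal F_{t-1}\right]=\frac{P\varphi(X_{t-1})}{U_{t-1}}. \tag{3}$$

Taking $\varphi=1$ shows that $1/U_t$ is a positive martingale. Let $J_t=\min_{t\le j\le H}U_j$. Doob's maximal inequality gives, for every $a>0$,

$$\Pr(J_t\ge a\mid\mathcal F_t)\ge(1-a/U_t)_+ . \tag{4}$$

Next take $\varphi=h_t$ in (3), and call the result

$$N_t=\frac{Ph_t(X_{t-1})}{U_{t-1}}=\int\frac{h_t}{u_t}\,dQ_t .$$

We have $N_1=N$ and $N_{t+1}\le h_t(X_t)/U_t$. Hence $\mathbb EN_{t+1}\le\mathbb EN_t$, and

$$\mathbb EN_t\le N\qquad(1\le t\le H). \tag{5}$$

**A matrix with small trace.** For each realization of the path, define

$$w_j(y)=u_j(y)\,\mathbf 1\{h_j(y)\le KJ_j\},\qquad M_{ij}=Pw_j(X_{i-1})\qquad(1\le i,j\le H).$$

The columns of $M$ are functions in the range of $P$, evaluated at the same $H$ points. Thus $M$ is nonnegative and has rank at most $d$.

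We bound the sum of row $i$. For $j<i$ we have $J_j\le U_{i-1}$. Fix $y$, and let $j_0<i$ be the first index with $w_{j_0}(y)>0$, if there is one. Then

$$\sum_{j<i}w_j(y)\le\sum_{j\ge j_0}u_j(y)=h_{j_0}(y)\le KJ_{j_0}\le KU_{i-1}.$$

If there is no such index, the sum is zero. Also $\sum_{j\ge i}w_j\le h_i$. Applying $P$ at $X_{i-1}$ gives

$$\sum_jM_{ij}\le(K+N_i)\,U_{i-1}.$$

Divide each row by this bound. The resulting matrix has at most $d$ nonzero eigenvalues, counted with multiplicity, and each has modulus at most one. Its trace therefore satisfies

$$\sum_{i=1}^H\frac{M_{ii}}{(K+N_i)\,U_{i-1}}\le d. \tag{6}$$

**The expected diagonal.** By the definition of $Q_i$,

$$\frac{M_{ii}}{U_{i-1}}=\int\mathbf 1\{h_i(y)\le KJ_i\}\,Q_i(dy).$$

Condition on $\mathcal F_i$ and apply (4) for each $y$. Then average over $X_i\sim Q_i$ to obtain

$$\mathbb E\left[\frac{M_{ii}}{U_{i-1}}\,\middle|\,\mathcal F_{i-1}\right]\ge\iint\left(1-\frac{h_i(y)}{Ku_i(x)}\right)_+Q_i(dx)\,Q_i(dy).$$

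For $a,b\ge0$ we have $(1-a)_++(1-b)_+\ge1-ab$. When $a,b\le1$, this is $(1-a)(1-b)\ge0$. When $b>1$, it follows from $ab\ge a$, and the case $a>1$ is symmetric.

Symmetrizing in $x$ and $y$ therefore bounds the double integral below by

$$\frac12\iint\left(1-\frac{h_i(x)h_i(y)}{K^2u_i(x)u_i(y)}\right)Q_i(dx)\,Q_i(dy)=\frac{K^2-N_i^2}{2K^2}.$$

The variable $N_i$ is $\mathcal F_{i-1}$-measurable. By (5), the expectation of the $i$th term of (6) is at least

$$\frac{K-\mathbb EN_i}{2K^2}\ge\frac{K-N}{2K^2}=\frac1{8N}.$$

Summing over $i$ gives $H/(8N)\le d$. ∎

### A.2 Models with $d$ Latent States

*Proof.* The $d\times d$ matrix $\Lambda_{jk}=\int\psi_k\,d\mu_j$ is stochastic. With $\bar f_j=\int f\,d\mu_j\ge0$, we have $P^tf(s)=\psi(s)^\top\Lambda^{t-1}\bar f$. It is enough to show, entry by entry, that

$$(H-d)\,\Lambda^{H-1}\le d\sum_{\ell=1}^{H-1}\Lambda^{H-1-\ell}. \tag{7}$$

Fix two endpoints. Weight each latent path $z_1,\dots,z_H$ between them by the product of its transition probabilities. At least $H-d$ positions of each path repeat an earlier state. The left side of (7) is thus at most the total weight of pairs consisting of a path and a repeated position $j$.

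Given such a pair, let $i<j$ be the first occurrence of $z=z_j$. Remove the loop from $i$ to $j$, which has length $\ell=j-i$. This leaves a path of $H-1-\ell$ steps with the same endpoints.

The shorter path, the state $z$ and the loop determine the original pair, because the loop must be inserted at the first visit to $z$. The weight of the original path is the product of the weights of the shorter path and the loop. For each $\ell$, the loops have total weight $\sum_z(\Lambda^\ell)_{zz}\le d$. Summing over $\ell$ proves (7). ∎

### A.3 Consequences and Sharpness

Let $S_t=\sum_{j=1}^t\beta P^j$. For $t>D$, inequality (1) at horizon $t$ says

$$S_t\le\frac{t}{t-D}\,S_{t-1}.$$

Equivalently, $S_t/\binom tD$ is nonincreasing for $t\ge D$. Now (2) follows from

$$S_{H-1}\le H\nu,\qquad H\nu P=S_H,\qquad\beta P^H=S_H-S_{H-1},\qquad H\nu P^H=S_{2H-1}-S_{H-1}.$$

For sharpness, start at a state $0$ that moves to state $1$. Each state $1\le j<d$ advances with probability $\varepsilon$ and otherwise stays, and state $d$ is absorbing. Only $d$ states can be entered, so the model has $d$ latent states. As $\varepsilon\to0$,

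$$\varepsilon^{1-d}\,\beta P^t(\{d\})\to\binom{t-1}{d-1},\qquad\varepsilon^{1-d}\,S_t(\{d\})\to\binom td .$$

Also $H\nu(\{d\})=S_{H-1}(\{d\})$. The three ratios on the set $\{d\}$ therefore tend to the constants in (2). ∎

## B TD-$k$ Convergence Theorem

*Proof.* By (2), $\beta P^H$ has a bounded density with respect to $\nu$. Hence $\mathcal T$ is well defined on $L^2(\nu)$. For $v=W-W'$, Jensen's inequality and the independence of $T$ give

$$\|\mathcal TW-\mathcal TW'\|_\nu^2\le\mathbb E\big[\gamma^{2(H-T)}\big]\,\|v\|^2_{\beta P^H}\le\frac{\gamma^2}{H(1-\gamma^2)}\cdot\frac{DH}{H-D}\,\|v\|_\nu^2=\rho^2\|v\|_\nu^2 .$$

We have $\rho<1$ exactly when $H>D/(1-\gamma^2)$. We have $\rho<1/2$ exactly when $H>D(1+3\gamma^2)/(1-\gamma^2)$.

**Part 1.** For $v=x^\top\phi$,

$$x^\top Ax=\|v\|_\nu^2-\langle v,\mathcal Tv-\mathcal T0\rangle_\nu\ge(1-\rho)\|v\|_\nu^2 .$$

Let $e_k=|\theta_k-A^{-1}y|^2$. The sampled matrices and vectors are bounded, so there are constants $c,C>0$ with

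$$\mathbb E[e_{k+1}\mid\theta_0,\dots,\theta_k]\le(1+C\alpha_k^2)\,e_k-c\,\alpha_ke_k+C\alpha_k^2 .$$

Since $\sum\alpha_k^2<\infty$, the almost-supermartingale theorem of Robbins and Siegmund (1971) shows that, almost surely, $e_k$ converges and $\sum\alpha_ke_k<\infty$. As $\sum\alpha_k=\infty$, the limit is zero.

**Part 2.** The projection $\Pi$ onto a closed convex set is nonexpansive, so $\Pi\mathcal T$ is a $\rho$-contraction. Its fixed point satisfies

$$\|V_\infty-V^\pi\|_\nu\le\|\Pi\mathcal TV_\infty-\Pi V^\pi\|_\nu+\epsilon_{\rm app}\le\rho\|V_\infty-V^\pi\|_\nu+\epsilon_{\rm mod}+\epsilon_{\rm app}.$$

**Part 3.** Put $\Delta_k=\|\mathcal TV_k-V^\pi\|_\nu$. Then $\Delta_k\le\rho\|V_k-V^\pi\|_\nu+\epsilon_{\rm mod}$. The distance from $\mathcal TV_k$ to $\mathcal V$ is at most $\Delta_k+\epsilon_{\rm app}$. Hence

$$\|V_{k+1}-V^\pi\|_\nu\le2\Delta_k+\epsilon_{\rm app}+\epsilon_{\rm fit},$$

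and the bound follows by iteration. ∎

**Remark.** Suppose a real state $s_{-1}$ precedes $s_0$, and let $\nu'$ be the uniform mixture of the $H+1$ training states. Then (1) gives $\beta P^H\le\frac{D(H+1)}{H-D}\nu'$. The mean squared discount is at most $\gamma^2/((H+1)(1-\gamma^2))$. The proof therefore applies with the same $\rho$.

## C TD-$k$ Divergence Theorem

*Proof.* Let $n=d-L-2$. The hypothesis implies $n\ge2$.

If $H\le n$, use the path $0\to1\to\dots\to H$, started at $0$ and absorbed at $H$. With $\phi(t)=(2/\gamma)^t$, every term of $A$ is negative. From now on assume $H>n$.

**Construction.** Set

$$b=\gamma^{-(1+\sigma)},\quad a=\max(b,1+\sigma),\quad p=\frac{b-1}{a-1},\quad\zeta=a^{2+\sigma},\quad c=1-p+p\zeta .$$

The chain starts at the first of $n$ waiting states. Each advances with probability $\varepsilon$ and otherwise stays. The last waiting state advances to level $0$.

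Each of the levels $0,\dots,L$ advances with probability $p$ and otherwise stays. Level $L$ advances to an absorbing sink. There are $d$ states in all. The feature equals $a^j$ at level $j$ and zero elsewhere.

Let $Y_t$ count the successes in $t$ independent trials with success probability $p$. Put $Z_t=a^{Y_t}$ and $v_t=Z_t\mathbf 1\{Y_t\le L\}$. Then $v_t$ describes the feature $t$ steps after entry to level $0$. Define

$$q(m)=\sum_{t<m}\mathbb E\big[v_t^2-\gamma^{m-t}v_tv_m\big].$$

Entry occurs at time $j$ with probability $\binom{j-1}{n-1}\varepsilon^n(1-\varepsilon)^{j-n}$. Times before entry contribute nothing to $A$. Therefore

$$\lim_{\varepsilon\to0}\varepsilon^{-n}HA=\sum_{m=1}^{H-n}\omega_m\,q(m),\qquad\omega_m=\binom{H-m-1}{n-1}. \tag{8}$$

We show that this sum is negative.

**Bounding $q$.** We have $\mathbb E[Z_m\mid Z_t]=b^{m-t}Z_t$ and $1\le Z_t\le Z_m$. Also $v_t^2\le Z_t^2$ and

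$$v_tv_m\ge Z_tZ_m-Z_m^2\mathbf 1\{Y_m>L\}.$$

Since $\gamma b>1$, Bernoulli's inequality gives

$$q(m)\le-(\gamma b-1)\binom{m+1}2+m\,\mathbb E\big[Z_m^2\mathbf 1\{Y_m>L\}\big].$$

The last expectation is at most $a^{-\sigma L}\,\mathbb E[Y_m\zeta^{Y_m}]=a^{-\sigma L}\,mp\zeta c^{m-1}$. Thus

$$q(m)\le\binom{m+1}2\Big(2p\zeta a^{-\sigma L}c^{m-1}-(\gamma b-1)\Big). \tag{9}$$

**Bounding $c$.** Let $\eta=(1+\sigma)^5$. We claim that $c\le\gamma^{-2\eta}$. If $a=b$, then $c=b^{2+\sigma}$ and the claim is immediate. Otherwise $b<a=1+\sigma$. Using $b-1\le b\log b$ and the mean value theorem,

$$\log c\le(b-1)\frac{a^{2+\sigma}-1}{a-1}\le(b\log b)(2+\sigma)\,a^{1+\sigma}\le2\eta\log(1/\gamma).$$

It follows that $1/c\ge1-\eta(1-\gamma^2)$.

Let $\lambda=1-(n-1)/H\in(0,1)$. The hypothesis on $H$ says that $1-\lambda\ge(1+\sigma)\,\eta\,(1-\gamma^2)$. Hence

$$1-c\lambda\ge\frac1c-\lambda\ge\frac\sigma2(1-\lambda)>0. \tag{10}$$

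**Averaging over $m$.** Set $\omega_m=0$ for $m>H-n$. For $1\le m\le H-n$,

$$\frac{\omega_{m+1}}{\omega_m}=1-\frac{n-1}{H-m-1}\le\lambda .$$

Thus $\omega_m\lambda^{1-m}$ is nonincreasing, while $c^{m-1}$ is increasing. These two sequences have nonpositive covariance under the law on $m\ge1$ proportional to $\binom{m+1}2\lambda^{m-1}$. Using $\sum_{m\ge1}\binom{m+1}2z^{m-1}=(1-z)^{-3}$ and (10), we obtain

$$\frac{\sum_m\omega_m\binom{m+1}2c^{m-1}}{\sum_m\omega_m\binom{m+1}2}\le\left(\frac{1-\lambda}{1-c\lambda}\right)^3\le\frac8{\sigma^3}.$$

Finally, $\gamma\ge1/2$ gives $a,b\le4$. So $\zeta\le64$ and $p\le8\log(1/\gamma)/\sigma$. Since $a\ge1+\sigma\ge2^\sigma$, the choice of $L$ gives $a^{-\sigma L}\le2^{-14}\sigma^5$. Consequently

$$2p\zeta a^{-\sigma L}\cdot\frac8{\sigma^3}\le\frac\sigma2\log\frac1\gamma<\gamma^{-\sigma}-1=\gamma b-1 .$$

By (9), the sum in (8) is negative. Hence $A<0$ for all small $\varepsilon$. ∎

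## D Linear Model Horizon Theorem

*Proof of part 1.* We use a theorem of Lachance, Saff and Varga (1979). For each $k\ge1$ there is a polynomial $R$ of degree at most $k$ with

$$R(0)=1,\qquad R(1)=0,\qquad\max_{|z|\le1}|R(z)|=\sec^{k+1}\frac{\pi}{2(k+1)}.$$

The function $x^{-2}\log\sec x$ increases on $(0,\pi/4]$, so this maximum is at most $2^{2/(k+1)}$.

Take $k=\lfloor H/d\rfloor$, and let $z_1,\dots,z_d$ be the eigenvalues of $F$ with multiplicity. Each $z^kR(z_j/z)$ is a monic polynomial in $z$ that vanishes at $z_j$. Hence

$$z^H\prod_{j=1}^dR(z_j/z)=z^H-\sum_{t<H}c_tz^t$$

is divisible by the characteristic polynomial of $F$. By the Cayley–Hamilton theorem, $F^H=\sum_{t<H}c_tF^t$.

Parseval's identity and $k+1>H/d$ give

$$1+\sum_{t<H}|c_t|^2\le2^{4d^2/H}<e^{1-\gamma^2}\le\gamma^{-2}.$$

For a linear function $v$, two applications of the Cauchy–Schwarz inequality now give

$$\left|v(s_H)\sum_{t<H}\gamma^{H-t}v(s_t)\right|\le\left(\frac{\gamma^2}{1-\gamma^2}\sum_{t<H}|c_t|^2\right)^{1/2}\sum_{t<H}v(s_t)^2 .$$

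The factor in front of the last sum is less than one. Taking expectations with $v=x^\top\phi$ proves $x^\top Ax>0$. ∎

*Proof of part 2.* Identify $\mathbb R^d$ with the real polynomials of degree less than $d$. Let $F$ be the shift $s(\cdot)\mapsto s(\cdot+1)$, whose only eigenvalue is one. Take $\phi(s)=s(0)$. Starting from the polynomial $t\mapsto f(H-t)$ gives

$$HA=\sum_{k=1}^Hf(k)^2-f(0)\sum_{k=1}^H\gamma^kf(k).$$

It remains to choose $f$.

For $0\le k\le H$, write $\sin^2\alpha=k/H$ and consider the Fejér kernels

$$E_j(k)=\left(\frac{\sin j\alpha}{j\sin\alpha}\right)^2=1-\frac2{j^2}\sum_{l,l'=1}^j\sin^2\big((l-l')\alpha\big).$$

Each $E_j$ is a polynomial in $k$ of degree $j-1$, with $E_j(0)=1$. The first expression gives $0\le E_j(k)\le\min(1,H/(j^2k))$. Comparison with an integral then gives

$$\sum_{k=1}^HE_j(k)^2\le\frac{2H}{j^2}.$$

The second expression, together with $|\sin l\alpha|\le|l|\,|\sin\alpha|$, gives $E_j(k)\ge1-j^2k/(3H)$.

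Let $m=\lceil\sqrt{H(1-\gamma)}\rceil$ and $\ell=H/m^2$. Then $m\le d/96$ and $\ell\le\min(H,1/(1-\gamma))$. Also $\ell\ge1$. This is clear when $m=1$, and otherwise $m^2\le4H(1-\gamma)\le H$.

For $1\le k\le\ell$ we have $\gamma^k\ge1/4$ and $E_m(k)\ge2/3$. Therefore

$$\sum_{k=1}^H\gamma^kE_m(k)\ge\frac{\lfloor\ell\rfloor}6\ge\frac\ell{12}.$$

Take $f=E_m+(d/m)E_d$. Then $f(0)\ge97$, and $f\ge E_m$ on $[0,H]$. The triangle inequality gives $\sum_{k=1}^Hf(k)^2\le8\ell$. Hence $HA\le8\ell-97\ell/12<0$. ∎
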